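\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\DC}{{}^{C}\!D_\gamma^{\alpha,\beta}}
\newcommand{\Ddual}{D_{\overline{\gamma}}^{\beta,\alpha}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Optimality Conditions for Free-Time Variational
Problems with a Combined Caputo Derivative of Variable Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Euler--Lagrange equations and transversality
conditions of Tavares, Almeida and Torres for functionals with a combined Caputo
derivative of variable order and a free terminal time. The conditions are read
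off from one integral identity and one ordinary derivative, with no fractional
integration by parts. Terminal times at the ends of the interval are also
treated, and examples show that the statements are sharp.

\medskip
\noindent\textbf{Keywords:} fractional calculus of variations; variable order;
free terminal time; transversality conditions.

\smallskip
\noindent\textbf{AMS Subject Classification:} 26A33; 34A08; 49K05.
\end{abstract}


\section{Introduction}

Variational problems with fractional derivatives were introduced by Riewe as a
description of nonconservative systems \cite{Riewe}. The theory now covers
operators whose order varies in time \cite{SamkoRoss,OMT}, combinations of left
and right Caputo derivatives \cite{MT}, and problems in which the terminal time
is one of the unknowns \cite{AM}. Since fractional operators are nonlocal, a cost
integral over a subinterval can also produce an Euler--Lagrange equation outside
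that subinterval \cite{AKP,AT}. All these features are present in the main
theorem of Tavares, Almeida and Torres \cite[Theorem~3.1]{TAT}, which gives two
Euler--Lagrange equations and three transversality conditions for the local
minimizers of
$$
\J(x,T)=\int_a^T L\bigl(t,x(t),\DC x(t)\bigr)\,dt+\phi(T,x(T)),
\qquad x(a)=x_a.
$$
Their proof varies $x$ and $T$ together and rewrites one integral over $[a,T]$ as
a difference of integrals over $[a,b]$ and $[T,b]$. It then applies the fractional
integration by parts formulas of \cite{OMT} three times, regroups the result, and
isolates the five conditions by five choices of variations. The theorem is
presented again in \cite[Section~4.2]{book}, and its extensions follow the same
scheme \cite{TAT2,TAT3}. We know of no other proof.

Here we observe that four of the five conditions are statements about one
continuous function $P$, and that $P$ can be computed with one exchange of the
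order of integration and one test function. The fifth condition says that
$\partial\J/\partial T=0$. No result of fractional calculus is needed. The argument
also removes a regularity difficulty: the integration by parts formulas quoted in
\cite{TAT} require $\partial_3L$ to be of class $C^1$ along the minimizer, while
the hypotheses only make it continuous.

Writing the first variation in terms of the derivative of the perturbation is
the classical idea of du Bois-Reymond (see, e.g., \cite{GF}), and several
fractional versions exist \cite{LT,Ferreira}. The closest work is that of
Bourdin, Odzijewicz and Torres \cite[Theorem~2]{BOT}, see also \cite{Od}, who
combine this idea with the adjoint of a kernel operator. With compactly supported
variations on a fixed interval, they obtain an integrated Euler--Lagrange
equation that holds almost everywhere and contains an unknown constant. We borrow
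their use of the adjoint. What we add is to cut off $\partial_3L$ at $T$ before
taking the adjoint, and to leave the derivative of the perturbation unconstrained
on all of $[a,b]$. No unknown constant then appears, and the equation on $[T,b]$
and the conditions at $T$ and $b$ are contained in the same identity as the
equation on $[a,T]$.

Section~\ref{sec:FC} fixes the notation and writes the combined derivative with
a single kernel. The main result is proved in Section~\ref{sec:main}
(Theorem~\ref{thm:main}) for $a<T<b$. This restriction is tacit in \cite{TAT},
where $T$ is varied in both directions, and the theorem is false without it.
Section~\ref{sec:cases}, which the main proof does not use, shows that for $T=a$
and $T=b$ every conclusion that is still meaningful survives, except that one
equality becomes an inequality. Two examples close the paper
(Section~\ref{sec:ex}).


\section{Fractional operators of variable order}
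\label{sec:FC}

As in \cite{TAT}, the orders are continuous functions
$\alpha,\beta:[a,b]^2\to(0,1)$. For $s<t$ put
$$
k_\alpha(t,s)=\frac{(t-s)^{-\alpha(t,s)}}{\Gamma(1-\alpha(t,s))},
$$
and define $k_\beta$ in the same way. For $a\le A\le t\le B\le b$ we use:
\begin{itemize}
\item the Riemann--Liouville integrals
$$
{}_AI_t^{1-\alpha}f(t)=\int_A^t k_\alpha(t,s)f(s)\,ds,\qquad
{}_tI_B^{1-\alpha}f(t)=\int_t^B k_\alpha(s,t)f(s)\,ds;
$$
\item the Riemann--Liouville derivatives
$$
{}_AD_t^{\alpha}f(t)=\frac{d}{dt}\,{}_AI_t^{1-\alpha}f(t),\qquad
{}_tD_B^{\alpha}f(t)=-\frac{d}{dt}\,{}_tI_B^{1-\alpha}f(t);
$$
\item the Caputo derivatives
$$
{}^C_aD_t^{\alpha}x(t)={}_aI_t^{1-\alpha}x'(t),\qquad
{}^C_tD_b^{\alpha}x(t)=-{}_tI_b^{1-\alpha}x'(t).
$$
\end{itemize}

\begin{definition}[See \cite{TAT}]
Given $\gamma=(\gamma_1,\gamma_2)\in[0,1]^2$, the combined Caputo derivative of
$x\in C^1([a,b])$ is
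$\DC x=\gamma_1\,{}^C_aD_t^{\alpha}x+\gamma_2\,{}^C_tD_b^{\beta}x$.
\end{definition}

In other words,
\begin{equation}
\label{eq:kernel}
\DC x(t)=\int_a^b k(t,s)x'(s)\,ds,\qquad
k(t,s)=\begin{cases}
\gamma_1k_\alpha(t,s), & s<t,\\
-\gamma_2k_\beta(s,t), & s>t.
\end{cases}
\end{equation}
By compactness, $\alpha,\beta\le\mu$ for some $\mu<1$. Since $\Gamma\ge1$ on
$(0,1]$,
\begin{equation}
\label{eq:bound}
|k(t,s)|\le 1+|t-s|^{-\mu}.
\end{equation}
We need one standard property of weakly singular kernels, and include its usual
proof (cf.\ \cite[Chapter~2]{Kress}).

\begin{lemma}
\label{lem:cont}
If $f$ is bounded and measurable, then $t\mapsto\int_a^bk(t,s)f(s)\,ds$ and
$s\mapsto\int_a^bk(t,s)f(t)\,dt$ are continuous on $[a,b]$.
\end{lemma}

\begin{proof}
By \eqref{eq:bound}, the kernel $k(t,s)\min\{1,n|t-s|\}$, set equal to zero on
the diagonal, is continuous on $[a,b]^2$. Using it in place of $k$ makes both
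integrals continuous and changes them by at most
$2\sup|f|\int_0^{1/n}(1+r^{-\mu})\,dr$, which tends to zero as $n\to\infty$.
\end{proof}


\section{Necessary optimality conditions}
\label{sec:main}

By Lemma~\ref{lem:cont}, $\DC x$ is continuous for every $x\in C^1([a,b])$. The
domain used in \cite{TAT} is therefore the whole of $D=C^1([a,b])\times[a,b]$,
with distances measured by
$$
\|(x,T)\|=\max_{[a,b]}|x|+\max_{[a,b]}\bigl|\DC x\bigr|+|T|.
$$
Let $L\in C^1([a,b]\times\R^2)$, $\phi\in C^1([a,b]\times\R)$ and $x_a\in\R$.
We write $[x](t)=\bigl(t,x(t),\DC x(t)\bigr)$ and study the functional
\begin{equation}
\label{eq:J}
\J(x,T)=\int_a^TL[x](t)\,dt+\phi(T,x(T)).
\end{equation}

\begin{definition}
A pair $(x,T)\in D$ is admissible if $x(a)=x_a$. An admissible pair is a local
minimizer if it minimizes $\J$ among the admissible pairs within some positive
distance of it.
\end{definition}

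For a given pair $(x,T)$ we abbreviate
$$
p(t)=\partial_2L[x](t),\qquad q(t)=\partial_3L[x](t),\qquad
c=\partial_2\phi(T,x(T)),
$$
where $\partial_i$ is the derivative in the $i$th argument. The functions $p$ and
$q$ are continuous on $[a,b]$. The dual derivative is
$\Ddual=\gamma_2\,{}_aD_t^{\beta}+\gamma_1\,{}_tD_T^{\alpha}$.

A linear combination of Riemann--Liouville derivatives is understood as the
derivative of the corresponding combination of integrals, one-sided at the ends
of the interval in question. Its existence is part of our conclusion. When the
separate terms exist, as is presupposed in \cite{TAT}, it equals their sum.
Section~\ref{sec:ex} shows that they need not exist.

\begin{theorem}[Theorem 3.1 of \cite{TAT}]
\label{thm:main}
Every local minimizer $(x,T)$ of \eqref{eq:J} with $a<T<b$ satisfies the
Euler--Lagrange equations
\begin{align}
p(t)+\Ddual q(t)&=0, \qquad t\in[a,T], \label{eq:EL1}\\
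\gamma_2\bigl({}_aD_t^{\beta}q(t)-{}_TD_t^{\beta}q(t)\bigr)&=0,
\qquad t\in[T,b], \label{eq:EL2}
\end{align}
and the transversality conditions
\begin{align}
L[x](T)+\partial_1\phi(T,x(T))+c\,x'(T)&=0, \label{eq:T1}\\
\bigl[\gamma_1\,{}_tI_T^{1-\alpha}q(t)
-\gamma_2\,{}_TI_t^{1-\beta}q(t)\bigr]_{t=T}+c&=0, \label{eq:T2}\\
\gamma_2\bigl[{}_TI_t^{1-\beta}q(t)
-{}_aI_t^{1-\beta}q(t)\bigr]_{t=b}&=0. \label{eq:T3}
\end{align}
\end{theorem}

\begin{proof}
Consider the function
$$
P(s)=\int_a^Tk(t,s)q(t)\,dt=
\begin{cases}
\gamma_1\,{}_sI_T^{1-\alpha}q(s)-\gamma_2\,{}_aI_s^{1-\beta}q(s), & a\le s\le T,\\[2pt]
\gamma_2\,{}_TI_s^{1-\beta}q(s)-\gamma_2\,{}_aI_s^{1-\beta}q(s), & T\le s\le b.
\end{cases}
$$
It is continuous on $[a,b]$, by Lemma~\ref{lem:cont} with $f=\chi q$, where $\chi$
is the indicator of $[a,T]$. In terms of $P$, equation \eqref{eq:EL1} says that
$P'=p$ on $[a,T]$, equation \eqref{eq:EL2} that $P'=0$ on $[T,b]$, and
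\eqref{eq:T3} that $P(b)=0$. The two integrals in \eqref{eq:T2} are taken over
an interval of length zero, so \eqref{eq:T2} says that $c=0$.

Let $u\in C([a,b])$ and $h(t)=\int_a^tu(s)\,ds$. The pairs $(x+\epsilon h,T)$ are
admissible and tend to $(x,T)$ as $\epsilon\to0$. Hence the derivative of
$\J(x+\epsilon h,T)$ vanishes at $\epsilon=0$:
\begin{equation}
\label{eq:var}
\int_a^T\bigl(p\,h+q\,\DC h\bigr)\,dt+c\,h(T)=0.
\end{equation}
Insert $h(t)=\int_a^tu(s)\,ds$ and $\DC h(t)=\int_a^bk(t,s)u(s)\,ds$. Fubini's
theorem applies by \eqref{eq:bound}, and turns \eqref{eq:var} into
$$
\int_a^bF(s)u(s)\,ds=0,\qquad\text{where}\quad
F(s)=P(s)+\chi(s)\Bigl(c+\int_s^Tp(t)\,dt\Bigr).
$$
Since $F$ is bounded and is continuous except possibly at $T$, we may take
$u(s)=|s-T|F(s)$. Then $\int_a^b|s-T|F(s)^2\,ds=0$, so $F(s)=0$ for $s\ne T$. By
the continuity of $P$,
\begin{equation}
\label{eq:key}
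P(s)=-c-\int_s^Tp(t)\,dt\quad\text{on }[a,T],
\qquad\qquad P(s)=0\quad\text{on }[T,b].
\end{equation}
Differentiating \eqref{eq:key} gives \eqref{eq:EL1} and \eqref{eq:EL2}. Taking
$s=T$ gives $c=-P(T)=0$, which is \eqref{eq:T2}, and taking $s=b$ gives
\eqref{eq:T3}.

Finally, the $C^1$ function $\theta\mapsto\J(x,\theta)$ has an interior local
minimum at $\theta=T$, and its derivative there is the left-hand side of
\eqref{eq:T1}.
\end{proof}

The second form of the transversality conditions in \cite{TAT} needs no further
variations.

\begin{theorem}[Theorem 3.2 of \cite{TAT}]
Theorem~\ref{thm:main} remains true with \eqref{eq:T1} replaced by
$$
L[x](T)+\partial_1\phi(T,x(T))
+x'(T)\bigl[\gamma_2\,{}_TI_t^{1-\beta}q(t)
-\gamma_1\,{}_tI_T^{1-\alpha}q(t)\bigr]_{t=T}=0.
$$
\end{theorem}

\begin{proof}
Solve \eqref{eq:T2} for $c$ and substitute in \eqref{eq:T1}.
\end{proof}


\section{Particular cases}
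\label{sec:cases}

Up to the conclusion that $F(s)=0$ for $s\neq T$, the proof of
Theorem~\ref{thm:main} neither varies $T$ nor uses $a<T<b$. Thus \eqref{eq:var}
always holds, and each identity in \eqref{eq:key} holds whenever its interval has
positive length.

\subsection{Prescribed terminal time}

If $T\in(a,b)$ is given in advance, we obtain all the conclusions of
Theorem~\ref{thm:main} except \eqref{eq:T1}. If $T=b$ is given, we obtain
\eqref{eq:EL1} and the natural boundary condition $P(b)+c=0$, that is,
$$
\partial_2\phi(b,x(b))=\gamma_2\bigl[{}_aI_t^{1-\beta}q(t)\bigr]_{t=b}.
$$

\subsection{Free terminal time attained at an endpoint}

If $T=a$ or $T=b$, one of the equations \eqref{eq:EL1}--\eqref{eq:EL2} is posed on
a single point. It then involves the derivative of a function defined only at
that point, and has no meaning. The other four conditions behave as follows,
where $H$ denotes the left-hand side of \eqref{eq:T1}.

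\begin{proposition}
\label{prop:end}
Let $(x,T)$ be a local minimizer of \eqref{eq:J} with $T\in\{a,b\}$. Then
\eqref{eq:T2} and \eqref{eq:T3} hold. If $T=a$, then \eqref{eq:EL2} holds and
$H\ge0$. If $T=b$, then \eqref{eq:EL1} holds and $H\le0$.
\end{proposition}

\begin{proof}
If $T=a$, then $P\equiv0$, which gives \eqref{eq:EL2} and \eqref{eq:T3}. If $T=b$,
the first identity in \eqref{eq:key} gives \eqref{eq:EL1} and $P(b)=-c$. Put
$\sigma=1$ in the first case and $\sigma=-1$ in the second. It remains to prove
that $c=0$ and $\sigma H\ge0$.

Let $\eta(r)=r^2(2-r)^2$ on $[0,2]$ and $\eta(r)=0$ elsewhere. Fix $m\in\R$ and,
for $0<\delta<(b-a)/2$, put
$$
h(t)=m\delta\,\eta\bigl(\sigma(t-T)/\delta\bigr).
$$
Then $h\in C^1([a,b])$, $h(a)=h(b)=0$ and $h(T+\sigma\delta)=m\delta$. The
derivative $h'$ is bounded independently of $\delta$ and vanishes outside an
interval of length $2\delta$. So, by \eqref{eq:kernel} and \eqref{eq:bound}, as
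$\delta\to0$,
$$
\max_{[a,b]}\bigl(|h|+|\DC h|\bigr)=O(\delta^{1-\mu}),\qquad
\int_a^b\bigl(|h|+|\DC h|\bigr)\,dt=O(\delta).
$$
In particular, the admissible pairs $(x+h,T+\sigma\delta)$ tend to $(x,T)$. The
derivatives of $L$ are uniformly continuous on compact sets, so these estimates,
together with \eqref{eq:var} and $h(T)=0$, give
$$
\int_a^T\bigl(L[x+h]-L[x]\bigr)\,dt
=\int_a^T\bigl(p\,h+q\,\DC h\bigr)\,dt+o(\delta)=o(\delta).
$$
Therefore, for small $\delta$,
\begin{align*}
0&\le\J(x+h,T+\sigma\delta)-\J(x,T)\\
&=\int_T^{T+\sigma\delta}L[x+h]\,dt
+\phi\bigl(T+\sigma\delta,\,x(T+\sigma\delta)+m\delta\bigr)-\phi(T,x(T))+o(\delta)\\
&=(\sigma H+cm)\,\delta+o(\delta).
\end{align*}
Hence $\sigma H+cm\ge0$ for every real $m$, which forces $c=0$ and $\sigma H\ge0$.
\end{proof}


\section{Examples}
\label{sec:ex}

In both examples $[a,b]=[0,3]$, $x_a=0$ and $\phi\equiv0$, and
$\overline{x}$ is the zero function.

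The first example shows that the Riemann--Liouville derivatives cannot in general
be taken term by term. Let $\beta\equiv1/2$, $\gamma_2>0$, $r_+=\max\{r,0\}$, and
take the $C^1$ Lagrangian
$$
L(t,y,v)=t-1+\tfrac23\,(v+t-2)_+^{3/2}.
$$
For every admissible pair,
$\J(x,T)\ge\int_0^T(t-1)\,dt\ge-\tfrac12=\J(\overline{x},1)$, so $(\overline{x},1)$
is a global minimizer. Along it, $p=0$ and $q(t)=(t-2)_+^{1/2}$. Thus $q$ is not
of class $C^1$, and
$$
{}_0I_t^{1/2}q(t)={}_1I_t^{1/2}q(t)=\tfrac{\sqrt{\pi}}{2}\,(t-2)_+,
\qquad 1\le t\le3.
$$
Neither of the two derivatives in \eqref{eq:EL2} exists at $t=2$. Nevertheless
$P\equiv0$, and Theorem~\ref{thm:main} holds as stated.

The second example shows that Proposition~\ref{prop:end} cannot be improved. For
$L\equiv-1$, the pair $(\overline{x},3)$ is a global minimizer with $H=-1$. For
$L(t,y,v)=1+y$, the pair $(\overline{x},0)$ is a local minimizer with $H=1$,
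because $\J(x,T)\ge0$ whenever $\max|x|<1$. So \eqref{eq:T1} can fail at either
endpoint. In the latter problem $p\equiv1$ and $q\equiv0$, so \eqref{eq:EL1} also
fails at $t=T=a$ under any convention that gives the zero function a zero
derivative.


\end{document}
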